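\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}{Theorem}

\def\P{{\rm P}}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\Var{{\sf Var}}
\def\Psucc{{\rm P}_{\rm succ}}
\def\fr{{\rm fr}}
\def\TV{{\rm TV}}
\def\Loc{{\sf Loc}}
\def\Ball{{\sf B}}
\def\M{{\sf M}}
\def\cT{{\cal T}}
\def\eps{\varepsilon}
\def\Poisson{{\rm Poisson}}

\title{Finding One Community with Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random graph on $N$ vertices hides a community of about $\kappa N$
vertices. Edges appear with probability $a/N$ inside the community and
$b/N$ elsewhere. Montanari proved that, for small communities and large
degrees, local algorithms locate the community if
$\lambda=\kappa^2(a-b)^2/((1-\kappa)b)$ exceeds $1/e$, and fail if
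$\lambda<1/e$.

We give a short proof of this theorem. Deleting the denominator from the
belief propagation update yields a multilinear message whose mean, inside
the community, obeys $x_{t+1}=e^{\lambda x_t}$ \emph{exactly}, for all
values of the parameters. If this sequence is bounded, local algorithms
fail by the Cauchy--Schwarz inequality. If it diverges, a local algorithm
succeeds by Chebyshev's inequality. No Gaussian approximation, truncation
or third moment is needed, and the limits $\kappa\to0$, $b\to\infty$ may
be taken in any manner. We also correct an intermediate inequality in the
original statement, and prove the bound $(e-1)/4$ on the success
probability that was deduced from it.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

How well can a vertex of a large sparse network tell whether it belongs to
a small, densely connected group, if it sees only a bounded neighborhood
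of itself? For a random graph with one planted community, Montanari
\cite[Theorem 1]{Mon15} showed that the answer changes abruptly when a
signal-to-noise ratio $\lambda$ crosses $1/e$. The same constant had
appeared in the hidden clique problem \cite{DM15}. Linear message passing
does not reach it, and requires $\lambda>1$ \cite{HWX18}.

The best local test is belief propagation. It computes the likelihood
ratio $L$ at a vertex from the ratios $L_j$ at its children by
\begin{align}
L={\rm const}\cdot\prod_j\Big(1+\frac{\theta L_j}{1+\eps L_j}\Big)\,,
\label{eq:IntroBP}
\end{align}
where $\eps,\theta>0$ depend on the model. Because of the denominator,
the moments of $L$ do not satisfy a closed recursion. This does no harm
when proving failure, since the denominator only makes $L$ smaller. To
prove success, one has to show that it does not stop the growth of $L$
too early.

Both earlier proofs known to us concentrate on this point. Montanari
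proves, by induction on the depth, a central limit theorem for $\log L$
at large degree, and then studies the resulting Gaussian recursion for
small communities. Hajek, Wu and Xu \cite{HWX18} avoid the Gaussian limit.
They control the effect of the denominator through a higher moment of
$L$, assuming that the ratio of the two edge probabilities is bounded.

\subsection{Contributions}

The theorem only asks for \emph{some} successful local test, so this
difficulty can be skipped. We replace (\ref{eq:IntroBP}) by
\begin{align}
Z={\rm const}\cdot\prod_j\big(1+\theta Z_j\big)\,,
\label{eq:IntroZ}
\end{align}
normalized to have mean one outside the community. Both $Z$ and $Z^2$ are
products over a Poisson family, so their expectations are explicit. After
$t$ steps, the mean $x_t$ of $Z$ inside the community and a weighted
second moment $v_t$ satisfy
\begin{align}
x_{t+1}=e^{\lambda x_t}\,,\qquad\qquad
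v_{t+1}\le(1+\eta\,x_{t+1}^2)\,e^{\lambda v_t}\,,
\end{align}
where $\eta=\eps+\theta$ vanishes in the limit of interest. At $\eta=0$
the two recursions coincide. Thus the signal is $x_t$ and the noise is of
order $\sqrt{x_t}$, while $x_t\to\infty$ precisely when $\lambda>1/e$.
This proves success above the threshold. The formula that gives $x_t$
also bounds the second moment of the likelihood ratio, which proves
failure below it.

The statement in \cite{Mon15} needs one correction. For $\lambda<1/e$ it
reads $\Psucc\le(x_*-1)/4<(e-1)/4$, where $x_*=\lim_t x_t$. The first
inequality is false for small $\lambda$, as we show in Section
\ref{sec:Correction}. We replace it by $\Psucc\le\frac12\sqrt{x_*-1}$.
The conclusion $\Psucc<(e-1)/4$ is nevertheless true. We obtain it from a
separate lemma, which plays no role in locating the threshold.

\subsection{Paper outline}

Section \ref{sec:Model} defines the model, and Section \ref{sec:Tree} sets
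up the two recursions on the limiting tree. The results are stated in
Section \ref{sec:Results} and compared with earlier work in Section
\ref{sec:Related}. Appendix \ref{app:Main} proves the phase transition.
Appendix \ref{app:Local} recalls the standard passage from the graph to
the tree, and Appendix \ref{app:Constant} supplies the constant $(e-1)/4$.

\subsubsection*{Notations}

For a measure $\nu$ and a function $h$ on a countable set, we write
$\nu(h)=\sum_\tau\nu(\tau)h(\tau)$. The total variation distance between
probability measures is $\|\P_1-\P_0\|_{\TV}=\sup_A\{\P_1(A)-\P_0(A)\}$.
If $L=\P_1/\P_0$, the supremum is attained at $A=\{L\ge1\}$ and equals
$\frac12\E_0|L-1|$.

\section{Model definition}
\label{sec:Model}

Fix $a>b>0$ and $\kappa\in(0,1)$. Each vertex of $\{1,\dots,N\}$ joins the
hidden set $S$ independently with probability $\kappa$. Given $S$, the
graph $G$ has independent edges, with probability $a/N$ for pairs inside
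$S$ and $b/N$ for all other pairs. A test is a function
$T_i(G)\in\{0,1\}$ of the graph rooted at $i$, up to isomorphism. As in
\cite{Mon15}, its performance is measured by
\begin{align}
\Psucc^{(N)}(T)=\prob\big(T_i(G)=1\,\big|\,i\in S\big)
+\prob\big(T_i(G)=0\,\big|\,i\notin S\big)-1\,.
\end{align}

We will use the parameters
\begin{align}
d\equiv(1-\kappa)b\,,\qquad \eps\equiv\frac{\kappa b}{d}\,,\qquad
\eta\equiv\frac{\kappa a}{d}\,,\qquad \theta\equiv\eta-\eps\,.
\end{align}
They are related to the signal-to-noise ratio by
\begin{align}
\lambda\equiv\frac{\kappa^2(a-b)^2}{(1-\kappa)b}=d\,\theta^2\,,
\qquad\qquad
\eta=\frac{\kappa}{1-\kappa}+\sqrt{\frac{\lambda}{(1-\kappa)b}}\,.
\label{eq:Eta}
\end{align}
At fixed $\lambda$, the limit $\eta\to0$ therefore means exactly that
$\kappa\to0$ and $b\to\infty$.

\section{Message passing on the Poisson tree}
\label{sec:Tree}

\subsection{The tree}

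Let $\nu$ be a finite measure on a countable set. A \emph{Poisson family}
with intensity $\nu$ is a random multiset $\{\tau_j\}$ in which the
multiplicities of the elements $\tau$ are independent
$\Poisson(\nu(\tau))$ variables. Equivalently, it consists of
$\Poisson(\nu(1))$ independent samples from $\nu/\nu(1)$. Conditioning on
the number of samples gives the classical formulas \cite{Kin93}
\begin{align}
\E\prod_j\big(1+h(\tau_j)\big)=e^{\nu(h)}\,,\qquad
\E\sum_jh(\tau_j)=\nu(h)\,,\qquad
\Var\Big(\sum_jh(\tau_j)\Big)=\nu(h^2)\,.
\label{eq:Poisson}
\end{align}
The first two hold for complex $h\in L^1(\nu)$, and the last for real
$h\in L^2(\nu)$.

Consider the branching process with types $0$ and $1$, where type $1$
stands for membership in $S$. Every vertex has $\Poisson(d)$ children of
type $0$. Independently, it has $\Poisson(\kappa b)$ children of type $1$
if its own type is $0$, and $\Poisson(\kappa a)$ such children if its own
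type is $1$.

Let $\cT_t$ be the countable set of finite unlabeled rooted trees of depth
at most $t$. For $\sigma\in\{0,1\}$, let $\P^t_\sigma$ be the law on
$\cT_t$ of the process started from type $\sigma$ and cut at depth $t$,
with the types erased. For a function $f$ on $\cT_t$ we write
$\E_\sigma f=\P_\sigma^t(f)$.

We identify a tree in $\cT_{t+1}$ with the multiset $\{\tau_j\}$ of
subtrees rooted at the children of its root. Under $\P^{t+1}_\sigma$ this
is a Poisson family in $\cT_t$ with intensity $\nu^t_\sigma$, where
\begin{align}
\nu_0^t=d\,(\P_0^t+\eps\,\P_1^t)\,,\qquad\qquad
\nu_1^t=d\,(\P_0^t+\eta\,\P_1^t)=\nu_0^t+d\theta\,\P_1^t\,.
\label{eq:Intensity}
\end{align}

\subsection{Two recursions}

Given $f:\cT_t\to[0,\infty)$ with $\nu_0^t(f)<\infty$, define a function
$\M f$ on $\cT_{t+1}$ by
\begin{align}
(\M f)(\{\tau_j\})\equiv e^{-\theta\,\nu_0^t(f)}
\prod_j\big(1+\theta f(\tau_j)\big)\,.
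\end{align}

\noindent{\bf Belief propagation.} Both laws $\P_\sigma^t$ charge every
tree in $\cT_t$, so $L_t\equiv\P_1^t/\P_0^t$ is well defined. A Poisson
family has multiplicities $(n_\tau)$ with probability
$e^{-\nu(1)}\prod_\tau\nu(\tau)^{n_\tau}/n_\tau!$. Hence the likelihood
ratio of intensity $(1+g)\nu$ against intensity $\nu$ is
\begin{align}
e^{-\nu(g)}\prod_j\big(1+g(\tau_j)\big)\,.
\label{eq:PoissonLR}
\end{align}
By (\ref{eq:Intensity}), $\nu_1^t/\nu_0^t=1+\theta L_t/(1+\eps L_t)$.
Therefore
\begin{align}
L_0=1\,,\qquad\qquad L_{t+1}=\M\Big(\frac{L_t}{1+\eps L_t}\Big)\,.
\label{eq:BP}
\end{align}

\noindent{\bf The multilinear recursion.} Our test is built from
\begin{align}
Z_0=1\,,\qquad\qquad Z_{t+1}=\M Z_t\,.
\label{eq:Z}
\end{align}
Lemma \ref{lemma:Moments} below shows inductively that $Z_t$ has finite
second moment under both laws, so the definition makes sense for all $t$.

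\section{Results}
\label{sec:Results}

\subsection{Local algorithms}

Let $\Ball_t(G,i)$ be the subgraph induced by the vertices within distance
$t$ of $i$, rooted at $i$.

\begin{definition}
The class $\Loc(t)$ consists of the tests that are a fixed function of
$\Ball_t(G,i)$, the same for all $N$. The \emph{local} tests are the
members of $\Loc\equiv\bigcup_{t\ge0}\Loc(t)$.
\end{definition}

The reduction to the tree is standard; see for instance \cite{MNS15} for
the two-community model.

\begin{lemma}\label{lemma:Local}
Conditionally on $i\in S$ (respectively $i\notin S$), the law of
$\Ball_t(G,i)$ converges in total variation to $\P_1^t$ (respectively
$\P_0^t$) as $N\to\infty$. Consequently $\|\P_1^t-\P_0^t\|_{\TV}$ is
non-decreasing in $t$, and
\begin{align}
\sup_{T\in\Loc}\lim_{N\to\infty}\Psucc^{(N)}(T)
=\Psucc(\fr)\equiv\lim_{t\to\infty}\|\P_1^t-\P_0^t\|_{\TV}\,.
\end{align}
\end{lemma}

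This is the quantity called $\Psucc(\fr)$ in \cite{Mon15}. Indeed, in the
variable $\xi=\log(\eps L)$, Eq.~(\ref{eq:BP}) is the cavity recursion of
that paper with free initial condition:
\begin{align*}
\xi^{(0)}=\log\eps\,,\qquad
\xi^{(t+1)}=\log\eps-\kappa(a-b)
+\sum_j\log\frac{1+(a/b)\,e^{\xi^{(t)}_j}}{1+e^{\xi^{(t)}_j}}\,.
\end{align*}
The test $\xi^{(t)}\ge\log\eps$ used there is the test $L_t\ge1$.

\begin{theorem}\label{thm:Main}
The optimal success probability $\Psucc(\fr)$ of local algorithms behaves
as follows.
\begin{itemize}
\item[$(a).$] Let $\lambda\le1/e$, and let $x_*\le e$ be the smallest
positive root of $x=e^{\lambda x}$. Then, for all $a,b,\kappa$ with this
signal-to-noise ratio,
\begin{align}
\Psucc(\fr)\le\frac12\sqrt{x_*-1}
\qquad\mbox{and}\qquad
\Psucc(\fr)<\frac{e-1}{4}\,.
\label{eq:PartA}
\end{align}
\item[$(b).$] Fix $\lambda>1/e$. Then $\Psucc(\fr)\to1$ as $\kappa\to0$
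and $b\to\infty$, at arbitrary relative rates. In particular, with the
inner limit taken at fixed $\kappa$ and $\lambda$,
\begin{align}
\lim_{\kappa\to0}\;\liminf_{a,b\to\infty}\;\Psucc(\fr)=1\,.
\label{eq:PartB}
\end{align}
\end{itemize}
\end{theorem}

Both parts rest on the following identities.

\begin{lemma}\label{lemma:Moments}
If $f:\cT_t\to[0,\infty)$ has finite second moment under $\P_0^t$ and
$\P_1^t$, then, for $\sigma\in\{0,1\}$,
\begin{align}
\E_0\,\M f=1\,,\qquad
\E_1\,\M f=e^{\lambda\,\E_1f}\,,\qquad
\E_\sigma\big\{(\M f)^2\big\}
=\big(\E_\sigma\,\M f\big)^2\,e^{\theta^2\nu_\sigma^t(f^2)}\,.
\end{align}
\end{lemma}

\subsection{The constant below the threshold}
\label{sec:Correction}

Theorem 1.$(a)$ of \cite{Mon15} (we refer to the arXiv version) has
$(x_*-1)/4$ in place of $\frac12\sqrt{x_*-1}$. To see that this cannot
hold, declare $i\in S$ whenever $i$ has a neighbor. This test is
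$1$-local, and its limiting success probability is
\begin{align}
e^{-b}\big(1-e^{-\kappa(a-b)}\big)
=e^{-b}\big(1-e^{-\sqrt{\lambda d}}\big)\,.
\end{align}
For $\kappa=1/2$, $b=1$, $a=1.2$, this exceeds $0.03$. Here
$\lambda=0.02$ and $e^{1.04\lambda}<1.04$, so $(x_*-1)/4<0.01$. More
generally, as $\lambda\to0$ with any fixed $b$ and $\kappa$, the test
achieves order $\sqrt\lambda$, whereas $x_*-1\sim\lambda$. The square root
in (\ref{eq:PartA}) is therefore necessary.

The slip is in an application of Cauchy--Schwarz in
\cite[Appendix B.2]{Mon15}, where $\E_0\{(L-1)^2\}$ stands in place of
$\E_0\{L^2\}$. Once repaired, that argument gives $x_*/4$, which is at
least $\frac12\sqrt{x_*-1}$. Neither bound implies $(e-1)/4$ when
$\lambda$ is close to $1/e$. The next lemma restores this constant.

\begin{lemma}\label{lemma:Constant}
Let $\P_0,\P_1$ be the laws of Poisson families with finite intensities
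$\nu$ and $(1+g)\nu$, where $g\ge0$ is bounded, and let $L=\P_1/\P_0$. If
$\E_0\{L^2\}\le e$, then $\|\P_1-\P_0\|_{\TV}\le0.428$.
\end{lemma}

\section{Discussion and related work}
\label{sec:Related}

To our knowledge, the new ingredients are the use of (\ref{eq:Z}) to prove
part $(b)$, and Lemma \ref{lemma:Constant}. We describe below what is owed
to each earlier approach, and which of its steps are no longer needed.

\begin{description}
\item[Gaussian approximation.] The inequality
$\E_0\{L_{t+1}^2\}\le\exp(\lambda\,\E_0\{L_t^2\})$ behind part $(a)$ is
Montanari's \cite{Mon15}. A related analysis on locally tree-like regular
graphs appears in \cite{DM15}. For part $(b)$, \cite{Mon15} establishes
convergence of the means, variances and laws of the cavity fields as
$b\to\infty$, and reaches the iteration $x\mapsto e^{\lambda x}$ after a
further limit $\kappa\to0$. For $Z_t$ this iteration holds before either
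limit. The Gaussian method gives additional information at fixed $\kappa$,
which Theorem \ref{thm:Main} does not require.

\item[Moments of belief propagation.] The closest earlier proof is that of
Hajek, Wu and Xu \cite{HWX18}, who showed that exponential moments on the
Poisson tree can replace the Gaussian limit. The identity for
$\E_1L_{t+1}$ in (\ref{eq:Upper}) appears in their work. To prove growth,
they bound $\E_1\{L_t/(1+\eps L_t)\}$ from below through the third moment
$\E_0\{L_t^3\}$, in a range where the denominator has little effect. They
then pass to error probabilities by estimating $\E_0\sqrt{L_t}$. These
estimates use a bound on $a/b$. Our proof of part $(b)$ has none of these
steps, never refers to the likelihood ratio, and allows $a/b\to\infty$.
Their analysis yields stronger conclusions of another kind, namely $o(|S|)$
misclassified vertices for slightly sublinear communities.

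\item[Polynomial statistics.] Analyzing a simplified message through its
mean and variance is a familiar idea. The usual simplification is
linearization, which here moves the threshold to $\lambda=1$ \cite{HWX18}.
Recursion (\ref{eq:IntroZ}) is affine in each incoming message but keeps
the product, and this is enough to retain the factor $e$. When expanded,
$Z_t$ is a weighted count of rooted subtrees. In denser graphs the constant
$e$ has been reached by polynomial message passing \cite{DM15}, and by
second moment analyses of tree counts due to Sohn and Wein \cite{SW25} and
Kunisky and Mao \cite{KM26}. In the present setting, the product formula
(\ref{eq:Poisson}) removes the need to enumerate trees or their overlaps.
\end{description}

\appendix

\section{Proof of Theorem \ref{thm:Main}}
\label{app:Main}

Throughout, $x_0=1$ and $x_{t+1}=e^{\lambda x_t}$. This sequence depends
on $\lambda$ alone.

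\subsection{Proof of Lemma \ref{lemma:Moments}}

Apply the product formula (\ref{eq:Poisson}) with $h=\theta f$, and then
with $h=2\theta f+\theta^2f^2$:
\begin{align}
\E_\sigma\,\M f=e^{\theta(\nu^t_\sigma-\nu^t_0)(f)}\,,\qquad\qquad
\E_\sigma\big\{(\M f)^2\big\}
=e^{2\theta(\nu^t_\sigma-\nu^t_0)(f)+\theta^2\nu^t_\sigma(f^2)}\,.
\end{align}
By (\ref{eq:Intensity}),
$\theta(\nu_1^t-\nu_0^t)(f)=d\theta^2\,\E_1f=\lambda\,\E_1f$. \qed

\subsection{Proof of Theorem \ref{thm:Main}.$(a)$}

The function $e^{\lambda x}-x$ is positive on $[0,1]$ and non-positive at
$x=e$. Hence $x_*\in(1,e]$, with $x_*<e$ if $\lambda<1/e$, and
$x_t\le x_*$ by induction. By (\ref{eq:BP}) and Lemma \ref{lemma:Moments},
applied to the bounded function $L_t/(1+\eps L_t)$,
\begin{align}
\E_1L_{t+1}=\exp\Big(\lambda\,\E_1\frac{L_t}{1+\eps L_t}\Big)
\le\exp\big(\lambda\,\E_1L_t\big)\,.
\label{eq:Upper}
\end{align}
Therefore $\E_0\{L_t^2\}=\E_1L_t\le x_t\le x_*$. Since $\E_0L_t=1$, the
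Cauchy--Schwarz inequality gives
\begin{align}
\|\P_1^t-\P_0^t\|_{\TV}=\frac12\,\E_0|L_t-1|\le\frac12\sqrt{x_*-1}\,.
\end{align}
Since $x_*\le e$, Lemma \ref{lemma:Constant} with $\nu=\nu_0^t$ and
$g=\theta L_t/(1+\eps L_t)$ also gives
$\|\P_1^{t+1}-\P_0^{t+1}\|_{\TV}\le0.428$. Letting $t\to\infty$ proves
both claims, because $(e-1)/4>0.429$. \qed

\subsection{Proof of Theorem \ref{thm:Main}.$(b)$}

By Lemma \ref{lemma:Moments}, $\E_0Z_t=1$ and $\E_1Z_t=x_t$. Set
\begin{align}
v_t\equiv\frac1d\,\nu_1^t(Z_t^2)=\E_0\{Z_t^2\}+\eta\,\E_1\{Z_t^2\}\,.
\end{align}
Since $\nu_0^t\le\nu_1^t$, we have
$\theta^2\nu_\sigma^t(Z_t^2)\le\lambda v_t$ for both values of $\sigma$.
The last identity of Lemma \ref{lemma:Moments} then yields
\begin{align}
v_0=1+\eta\,,\qquad\qquad
v_{t+1}\le\big(1+\eta\,x_{t+1}^2\big)\,e^{\lambda v_t}\,.
\end{align}
By induction, $\limsup_{\eta\to0}v_t\le x_t$ for every fixed $t$.

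Now consider the statistic $U=\sum_jZ_t(\tau_j)$ on $\cT_{t+1}$. By
(\ref{eq:Poisson}) and (\ref{eq:Intensity}),
$\E_1U-\E_0U=d\theta\,x_t$, and the variance of $U$ is at most $d\,v_t$
under either law. Threshold $U$ halfway between its two means. By
Chebyshev's inequality, each of the two error probabilities is at most
$4d\,v_t/(d\theta x_t)^2=4v_t/(\lambda x_t^2)$. Hence, for every $t$,
\begin{align}
\liminf_{\eta\to0}\Psucc(\fr)
\ge1-\limsup_{\eta\to0}\frac{8\,v_t}{\lambda x_t^2}
\ge1-\frac{8}{\lambda x_t}\,.
\end{align}
The inequality $e^y\ge ey$ gives $x_t\ge(e\lambda)^t\to\infty$. Thus
$\Psucc(\fr)\to1$ as $\eta\to0$, which by (\ref{eq:Eta}) is the first
claim. It implies (\ref{eq:PartB}), because $\eta\to\kappa/(1-\kappa)$ in
the inner limit. \qed

\section{Proof of Lemma \ref{lemma:Local}}
\label{app:Local}

Condition on $S$. Outside an event of vanishing probability,
$\big||S|-\kappa N\big|\le N^{2/3}$. Fix $K$, and explore $G$ breadth-first
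from $i$ to depth $t$, stopping if more than $K$ vertices are found. At
each step, the numbers of undiscovered neighbors of the current vertex in
$S$ and outside $S$ are independent binomials, given the past. They
converge in total variation to the Poisson offspring numbers of Section
\ref{sec:Tree}. There are at most $K$ steps, so the exploration can be
coupled with that of the branching process with failure probability $o(1)$.

If the exploration ends with at most $K$ vertices, the unexamined pairs
among them contain an edge with probability at most $K^2a/N$. The branching
process cut at depth $t$ is almost surely finite. Letting $N\to\infty$ and
then $K\to\infty$ proves the convergence.

It follows that the success probability of $T\in\Loc(t)$ tends to
$\P_1^t(A)-\P_0^t(A)$, where $A\subseteq\cT_t$ is the set of trees on which
$T=1$. Every $A$ arises in this way, so the supremum over $\Loc(t)$ is
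$\|\P_1^t-\P_0^t\|_{\TV}$. The remaining claims follow from
$\Loc(t)\subseteq\Loc(t+1)$. \qed

\section{Proof of Lemma \ref{lemma:Constant}}
\label{app:Constant}

Le Cam's inequality $\|\P_1-\P_0\|_{\TV}^2\le1-(\E_0\sqrt L)^2$ would give
about $0.47$. We sharpen it using one Fourier coefficient of $\log L$. By
(\ref{eq:PoissonLR}) and (\ref{eq:Poisson}), for every complex $s$,
\begin{align}
\E_0\{L^s\}=e^{\nu(\varphi_s(g))}\,,\qquad\qquad
\varphi_s(z)\equiv(1+z)^s-1-sz\,.
\end{align}
Note that $\varphi_s(0)=\varphi_s'(0)=0$ and
$\varphi_s''(z)=s(s-1)(1+z)^{s-2}$. Write $L=e^{2u}$, and take three values
of $s$.
\begin{itemize}
\item For $s=2$, we have $\varphi_s(z)=z^2$, so the hypothesis reads
$\nu(g^2)\le1$.
\item For $s=1/2$, we have $\varphi_s(z)\ge-z^2/8$ on $z\ge0$, so
$\E_0\{e^u\}\ge e^{-1/8}$.
\item For $s=(1+5\sqrt{-1})/2$, we have $s(s-1)=-13/2$. With $1+z=e^{2w}$
and $w\ge0$,
\begin{align}
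\big|{\rm Im}\,\varphi_s''(z)\big|=\frac{13}{2}\,e^{-3w}|\sin5w|
\le\frac{13}{2}\cdot e^{-3/5}\cdot\frac{5}{\sqrt{34}}<\pi\,,
\end{align}
because the maximum occurs at $5w=\arctan(5/3)>1$. Hence
$|{\rm Im}\,\nu(\varphi_s(g))|\le\frac\pi2\,\nu(g^2)\le\frac\pi2$, and so
$\E_0\{e^u\cos5u\}={\rm Re}\,\E_0\{L^s\}\ge0$.
\end{itemize}

For real $y$ we have $\cosh y\ge1+y^2/2\ge1+(1-\cos5y)/25$. Put
$y=|u|-\pi/5$ and multiply by $e^u$. Since $e^u\cosh u=(L+1)/2$ and
$e^u\sinh|u|=|L-1|/2$, we obtain
\begin{align}
\frac{L+1}{2}\,\cosh\frac\pi5-\frac{|L-1|}{2}\,\sinh\frac\pi5
\;\ge\;\frac{26}{25}\,e^u+\frac1{25}\,e^u\cos5u\,.
\end{align}
Taking expectations under $\P_0$ gives
\begin{align}
\|\P_1-\P_0\|_{\TV}
\le\frac{\cosh(\pi/5)-\frac{26}{25}\,e^{-1/8}}{\sinh(\pi/5)}
\le\frac{1.2040-0.9177}{0.6704}<0.428\,,
\end{align}
as claimed. \qed

\end{document}
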